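\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of Rate-Region Bounds for the State-Dependent
Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user Gaussian interference channel with two additive
states, where each transmitter knows its own state non-causally and the
receivers know neither. Ghasemi-Goojani and Behroozi gave an outer bound, four
lattice-based achievable regions, and a capacity theorem for imbalanced
signal-to-noise ratios (SNRs). We give a short, self-contained proof of these
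results. The outer bound assumes strong interference and independent Gaussian
states whose variances tend to infinity. The achievable regions, three of which
require imbalance conditions, hold for arbitrary states. All four come from one
code, built on a single linear form modulo a prime, and a collision count
replaces the existence theorem for good lattices. The two imbalance conditions
of the capacity theorem cannot hold together under strong interference, so we
also prove a version that is not vacuous: in the setting of the outer bound,
either condition alone determines the sum capacity. In the same setting, we
recover the gap of 0.661 bit for the symmetric, nearly balanced channel with
SNR at least one.
\end{abstract}

\section{Introduction}

In an interference channel (IC), two transmitters share a medium and each
addresses its own receiver. Han and Kobayashi \cite{HK} gave the classical
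inner bound, which Etkin, Tse and Wang \cite{ETW} showed to be within one bit
of capacity in the Gaussian case. For strong interference, the Gaussian
capacity region was found in \cite{HK} and by Sato \cite{Sato}.

Several versions of the IC include additive states known at the transmitters,
as in Costa's dirty-paper channel \cite{Costa}. A common state is treated in
\cite{ZJC}, and correlated states in \cite{SDLS}. This paper concerns the
additive state-dependent Gaussian IC (ASD-GIC) of Ghasemi-Goojani and Behroozi
\cite{GB}, in which each encoder acts on one of two independent states. Their
main theorem \cite[Theorem 3]{GB} states that lattice codes meet an outer bound
when the SNRs are imbalanced. They also give three further achievable regions.

The closest earlier work is that of Philosof, Zamir, Erez and Khisti
\cite{PZEK} on the doubly dirty multiple-access channel (MAC). The rate
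formulas originate there, as does the idea that each transmitter aligns its own
state with a common lattice. The proofs in \cite{GB,PZEK} rest on the existence
of lattices that are good for quantization, and then compute the mutual
information of a modulo-lattice channel in several cases. Zhu and Gastpar
\cite{ZG} treat the dirty MAC with chains of good nested lattices. Ordentlich
and Erez \cite{OE} simplified the existence proof for such lattices; see also
\cite{QFH}. Another route uses nested linear codes and joint typicality
\cite{PP,LFPNG}, and reaches Gaussian channels by discretization.

In this work, we prove the bounds of \cite{GB} without good lattices, nested
codes, typicality lemmas or a channel coding theorem. We label the points of a
cubic grid by one linear form modulo a prime. The only property needed is that
the points of a ball receive almost all labels, and this follows from the
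Cauchy--Schwarz inequality (Lemma \ref{lem:hash}). Messages are assigned
independent random labels, so the decoder is analyzed by a union bound
(Proposition \ref{prop:code}). This one code replaces the six constructions
that \cite{GB} works out for receiver 1. The imbalanced case follows by
lowering one transmit power. Besides textbook probability and entropy
inequalities, we use only Bertrand's postulate.

The tools are classical. Binning two signals with the same linear map is the
idea of K\"orner and Marton \cite{KM}, and choosing a suitable vector from a
coset is the encoding rule of \cite{PP,LFPNG}. Our labeling is a universal hash
\cite{CW}, and the collision count is the one behind the leftover hash lemma
\cite{ILL}. Its kernel is a random mod-$p$ lattice of the kind used by Loeliger
\cite{Loeliger}. The mechanism is therefore still that of \cite{PZEK}. The
simplification lies in how little has to be proved about the lattice.

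The hypotheses of \cite[Theorem 3]{GB} turn out to contradict that paper's
standing assumption of strong interference. We make no use of this
contradiction. We prove the converse and the direct part separately, each under
hypotheses that can be met, and obtain both the stated theorem and non-vacuous
capacity results (Theorem \ref{thm:main}).

Section \ref{sec:model} fixes the model. Section \ref{sec:outer} proves the
outer bound, and Section \ref{sec:inner} constructs the code and derives the
rate-regions and the gap. Section \ref{sec:concl} is a summary.

\section{Channel Model}\label{sec:model}

\subsection{Notations and Channel Model}

Signals are vectors in $\mathbb{R}^n$, rates are in bits, and
$[x]^+=\max(x,0)$. The ASD-GIC is
\begin{align*}
Y_1&=X_1+S_1+\sqrt{a_{12}}\,(X_2+S_2)+Z_1,\\
Y_2&=\sqrt{a_{21}}\,(X_1+S_1)+X_2+S_2+Z_2,
\end{align*}
with $Z_i\sim\mathcal{N}(0,N_iI_n)$. The message $W_i$ is uniform on
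$\lceil2^{nR_i}\rceil$ values, and $W_1$, $W_2$, $Z_1$, $Z_2$ and the pair
$(S_1,S_2)$ are independent. The input $X_i$ is a function of $(W_i,S_i)$ with
$\E\|X_i\|^2\le nP_i$. All gains, powers and noise variances are positive.
Receiver $i$ estimates $W_i$ from $Y_i$. The capacity region is the closure of
the set of rate pairs for which the average error probability can be made to
vanish, and we call its points achievable.

This encoder is the one defined in \cite[Section II]{GB} and used in the proofs
there, although the prose of \cite{GB} speaks of states known at both
transmitters. If transmitter 1 knew both states, Costa's scheme would give
$R_1=\frac12\log(1+P_1/N_1)$, and the outer bound of \cite{GB} would fail
whenever $P_1>a_{12}P_2$.

By \emph{Gaussian states} we mean independent $S_i\sim\mathcal{N}(0,Q_iI_n)$.
A rate pair is achievable \emph{for arbitrary states} if it is achievable for
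every sequence of joint laws of $(S_1,S_2)$. Limits of regions are taken in
Hausdorff distance.

The channel has \emph{strong interference} if both of the following hold:
\[
\text{(S1)}\quad a_{12}\ge N_1/N_2,\qquad\qquad
\text{(S2)}\quad a_{21}\ge N_2/N_1.
\]
The \emph{imbalance conditions} are
\[
\text{(I1)}\quad N_1\le\sqrt{a_{12}P_1P_2}-a_{12}P_2,\qquad
\text{(I2)}\quad N_2\le\sqrt{a_{21}P_1P_2}-a_{21}P_1.
\]
Each condition is assumed only where it is named. Finally, let
\begin{gather*}
C_1=\frac12\log\Big(1+\frac{a_{12}P_2}{N_1}\Big),\qquad
C_2=\frac12\log\Big(1+\frac{a_{21}P_1}{N_2}\Big),\\
\T=\{(R_1,R_2): R_1,R_2\ge0,\ R_1+R_2\le\min(C_1,C_2)\}.
\end{gather*}

\section{Outer Bound}\label{sec:outer}

The following theorem contains \cite[Theorem 1]{GB}. As there, the ingredients
are Sato's comparison of noise levels \cite{Sato} and an entropy estimate from
\cite{PZEK}. We add the two Fano bounds directly, so that neither receiver has
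to recover the other message.

\begin{thm}\label{thm:outer}
Let the states be Gaussian. Under (S2), every achievable pair satisfies
$R_1+R_2\le C_2+O(Q_1^{-1/2})$. Under (S1), it satisfies
$R_1+R_2\le C_1+O(Q_2^{-1/2})$. The implied constants depend only on the gains,
powers and noise variances.
\end{thm}

\begin{IEEEproof}
By symmetry, it suffices to treat (S2). Then $Z=Z_2/\sqrt{a_{21}}$ has variance
$N=N_2/a_{21}\le N_1$ per coordinate. Put
\[
V=X_1+S_1+Z,\qquad
V'=\frac{Y_2-S_2}{\sqrt{a_{21}}}=V+\frac{X_2}{\sqrt{a_{21}}}.
\]
The pair $(W_1,V)$ is independent of $(W_2,S_2)$. Jointly with $W_1$, the
output $Y_1$ is distributed as $V$ plus an independent vector, namely
$\sqrt{a_{12}}(X_2+S_2)$ plus Gaussian noise of variance $N_1-N$. Hence
\begin{align}
I(W_1;Y_1)&\le I(W_1;V)=h(V)-h(V|W_1),\label{eq:c1}\\
I(W_2;Y_2)&\le I(W_2;V'|S_2)\le h(V')-h(V).\label{eq:c2}
\end{align}
Expanding $h(S_1,V|W_1)$ in both orders and using $V-S_1=X_1+Z$, we get
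\begin{equation}
h(V|W_1)=h(S_1)+h(Z)-h(S_1|V,W_1)\ge h(S_1)+h(Z)-h(X_1+Z).\label{eq:c3}
\end{equation}
Let $\kappa=\sqrt{P_1}+\sqrt{P_2/a_{21}}+\sqrt N$. The triangle inequality in
$L^2$ gives $\E\|V'\|^2\le n(\sqrt{Q_1}+\kappa)^2$, and independence gives
$\E\|X_1+Z\|^2\le n(P_1+N)$. By Fano's inequality,
\eqref{eq:c1}--\eqref{eq:c3}, and the Gaussian maximum-entropy bound,
\begin{align*}
n(R_1+R_2)-o(n)&\le\big[h(X_1+Z)-h(Z)\big]+\big[h(V')-h(S_1)\big]\\
&\le nC_2+n\log\big(1+\kappa/\sqrt{Q_1}\big).
\end{align*}
Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

\section{Achievable Rate-Regions}\label{sec:inner}

\subsection{An Achievable Rate based on Linear Binning}

\subsubsection{Grid Definitions}

Let $G=n^{-1/2}\Z^n$, and write
\[
\B(y,r)=\{t\in G:\|t-y\|\le r\},\qquad \B=\B(0,\sqrt n).
\]
The cubes of side $n^{-1/2}$ centered at the points of $G$ tile $\mathbb{R}^n$
and have diameter one. Those centered in $\B(y,r)$ lie in a Euclidean ball of
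radius $r+1$, and those centered in $\B$ cover a ball of radius $\sqrt n-1$.
Comparing volumes, for $n\ge2$ and every $y\in\mathbb{R}^n$,
\begin{equation}
|\B(y,r)|\le|\B|\Big(\frac{r+1}{\sqrt n-1}\Big)^n.\label{eq:count}
\end{equation}

\begin{lem}\label{lem:hash}
For all large $n$, there are a prime $p\ge|\B|/\sqrt n$ and an additive map
$\phi:G\to\Z_p$ such that $|\phi(\B)|\ge(1-2/\sqrt n)\,p$.
\end{lem}

\begin{IEEEproof}
Bertrand's postulate says that $[x,2x]$ contains a prime for every $x\ge1$.
Take such a prime $p$ for $x=|\B|/\sqrt n$. Since $\B$ contains
$n^{-1/2}\{0,1\}^n$, we have $p>2n$ for large $n$. Set
$\phi(t)=\langle g,\sqrt n\,t\rangle\bmod p$, with $g$ uniform on $\Z_p^n$.

For distinct $u,v\in\B$, the nonzero integer vector $\sqrt n(u-v)$ has entries
in $[-2n,2n]$, so it is nonzero modulo $p$. Thus $\Pr\{\phi(u)=\phi(v)\}=1/p$,
and we can fix $g$ so that at most $|\B|+|\B|^2/p$ ordered pairs in $\B^2$
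satisfy $\phi(u)=\phi(v)$. By the Cauchy--Schwarz inequality, there are at
least $|\B|^2/|\phi(\B)|$ such pairs. Therefore
$|\phi(\B)|\ge p/(1+p/|\B|)\ge(1-2/\sqrt n)\,p$.
\end{IEEEproof}

We call $\phi(t)$ the \emph{label} of $t$. For each $k\in\phi(\B)$, fix a point
$f(k)\in\B$ with label $k$. For the other $k\in\Z_p$, put $f(k)=0$.

\subsubsection{The Coding Scheme}

We serve one user at a time, while the other transmitter acts as a helper. Each
transmitter moves its own state to a grid point with a prescribed label. Since
labels add, the receiver can test a message without learning either state. The
resulting rate is that of \cite[Theorem 4]{PZEK}:
\[
F(A_1,A_2,N)=\left[\frac12\log
\frac{A_1+A_2+N}{2N+(\sqrt{A_1}-\sqrt{A_2})^2}\right]^+.
\]

\begin{prop}\label{prop:code}
Let $A_1,A_2\ge0$ and $N>0$. Consider $Y=X_1+S_1+X_2+S_2+Z$, with independent
noise $Z\sim\mathcal{N}(0,NI_n)$, where transmitter $i$ knows $S_i$ and only
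transmitter 1 has a message. For arbitrary states, the rate $F(A_1,A_2,N)$ is
achievable with inputs that always satisfy $\|X_i\|^2\le nA_i$.
\end{prop}

\begin{IEEEproof}
We may assume that $F>0$. Let $0<R<F$, $b_i=\sqrt{A_i}$ and
$\beta=(b_1+b_2)/(A_1+A_2+N)$. Then
\[
D:=(\beta b_1-1)^2+(\beta b_2-1)^2+\beta^2N
=2-\frac{(b_1+b_2)^2}{A_1+A_2+N}=2^{-2F},
\]
so we can fix $\rho$ with $\sqrt D<\rho<2^{-R}$. Take $p$, $\phi$ and $f$ as
above, and let $M=\lceil2^{nR}\rceil$. Draw $K_0,K_1,\dots,K_M$ independently
and uniformly from $\Z_p$, and reveal them to all terminals.

\emph{Encoding.} Fix the message $w\in\{1,\dots,M\}$ and the state vectors
$s_1,s_2$. Transmitter $i$ rounds $\beta s_i$ to a nearest point $t_i\in G$ and
sends $X_i=b_iU_i$, where
\[
U_1=f\big(K_w-\phi(t_1)\big),\qquad U_2=f\big(K_0-\phi(t_2)\big).
\]
The power constraints hold because $U_i\in\B$.

\emph{Decoding.} The receiver forms the list of labels
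$\mathcal{L}=\phi\big(\B(\beta Y,\rho\sqrt n)\big)$. It outputs the message $m$
with $K_m+K_0\in\mathcal{L}$, provided that there is exactly one.

Let $T=U_1+t_1+U_2+t_2\in G$. Decoding succeeds unless one of the following
three events occurs.

\emph{(i) The label of $T$ is not $K_w+K_0$.} By additivity, this requires one
of the two arguments of $f$ to lie outside $\phi(\B)$. Both are uniform on
$\Z_p$, so the probability is at most $4/\sqrt n$.

\emph{(ii) $\|\beta Y-T\|>\rho\sqrt n$.} Each rounding error has norm at most
$1/2$. Thus $\|\beta Y-T\|\le\|Z_{\rm eff}\|+1$, where
\[
Z_{\rm eff}=(\beta b_1-1)U_1+(\beta b_2-1)U_2+\beta Z.
\]
The vectors $U_1,U_2,Z$ are independent, and their laws do not depend on
$(w,s_1,s_2)$. The vector $U_2$ takes each nonzero value $u$ with probability
at most $1/p$, because $f(k)=u$ forces $k=\phi(u)$. Since $\B$ is invariant
under sign changes and permutations of coordinates,
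$\sum_{u\in\B}uu^{\mathsf T}=cI_n$ for some $c$, and taking traces gives
$c\le|\B|$. Hence
\[
\E\langle U_1,U_2\rangle^2\le\frac1p\,\E\sum_{u\in\B}\langle U_1,u\rangle^2
\le\frac{|\B|}{p}\,\E\|U_1\|^2\le n^{3/2}.
\]
Also $\E\langle U_i,Z\rangle^2\le nN$. So the three cross terms of
$\|Z_{\rm eff}\|^2/n$ tend to zero in probability. Moreover $\|U_i\|^2\le n$,
and $\|Z\|^2/n\to N$ in probability. It follows that
$\Pr\{\|Z_{\rm eff}\|^2>n(D+\epsilon)\}\to0$ for every $\epsilon>0$. As
$\rho>\sqrt D$, the probability of (ii) tends to zero.

\emph{(iii) $K_m+K_0\in\mathcal{L}$ for some message $m\ne w$.} Such a $K_m$ is
uniform and independent of $(K_0,Y)$. By the union bound, \eqref{eq:count} and
$|\B|/p\le\sqrt n$, the probability is at most
\[
(M-1)\,\frac{\E|\mathcal{L}|}{p}
\le2^{nR}\sqrt n\,\Big(\frac{\rho\sqrt n+1}{\sqrt n-1}\Big)^n
=\big(2^R\rho+o(1)\big)^n\longrightarrow0.
\]

All three bounds are uniform in $(w,s_1,s_2)$. After averaging over the message
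and the law of the states, we can therefore fix values of $K_0,\dots,K_M$ for
which the error probability tends to zero.
\end{IEEEproof}

If the labels $K_m$ are kept as shared randomness, like the dithers in
\cite{GB}, the same proof covers all individual state sequences at once.

\subsection{Application to the ASD-GIC}

Receiver 1 sees the channel of Proposition \ref{prop:code} with inputs
$X_1,\sqrt{a_{12}}X_2$ and states $S_1,\sqrt{a_{12}}S_2$. The same holds at
receiver 2 with the users exchanged. Thus $(F_1,0)$ and $(0,F_2)$ are
achievable for arbitrary states, where
\begin{equation}
F_1=F(P_1,a_{12}P_2,N_1),\qquad F_2=F(P_2,a_{21}P_1,N_2).\label{eq:corners}
\end{equation}
Time sharing needs no assumption on the states: apply the proposition on each
sub-block and add the error probabilities.

\subsubsection{Imbalanced ASD-GIC}

Part (b) below is \cite[Theorem 3]{GB}. Parts (c) and (d) need only one
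imbalance condition.

\begin{thm}\label{thm:main}
In (b)--(d), the states are Gaussian and $Q_1,Q_2\to\infty$.
\begin{enumerate}
\item[(a)] For arbitrary states, $(C_1,0)$ is achievable under (I1), and
$(0,C_2)$ under (I2). Under both conditions, all of $\T$ is achievable.
\item[(b)] Under strong interference, (I1) and (I2), the capacity region tends
to $\T$.
\item[(c)] Under strong interference and at least one of (I1), (I2), the sum
capacity tends to $\min(C_1,C_2)$.
\item[(d)] Under strong interference and (I1), the capacity region tends to
$\T$ if and only if $a_{12}=N_1/N_2$. The same holds with the users exchanged.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $x$ and $y$ be the two SNRs $A_i/N$ in Proposition \ref{prop:code}, in
either order. If $y=(1+x)^2/x$, the fraction in $F$ equals
\[
\frac{x+y+1}{2+(\sqrt y-\sqrt x)^2}=\frac{(1+x)(2+1/x)}{2+1/x}=1+x.
\]
A transmitter may use less than its full power. Therefore
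\begin{equation}
\tfrac12\log(1+x)\ \text{ is achievable whenever }\ y\ge(1+x)^2/x.
\label{eq:backoff}
\end{equation}
At receiver 1, take $x=a_{12}P_2/N_1$ and $y=P_1/N_1$. The condition in
\eqref{eq:backoff} is then exactly (I1), and the rate is $C_1$. Symmetry and
time sharing complete (a). Together with Theorem \ref{thm:outer}, this proves
(b) and (c).

In (d), part (a) and Theorem \ref{thm:outer} give $C_1\le C_2$. Keep the same
$x$ and $y$. If $a_{12}=N_1/N_2$, the SNRs at receiver 2 are $P_2/N_2=x$ and
$a_{21}P_1/N_2\ge y$. So \eqref{eq:backoff} achieves $(0,C_1)$ as well, and
time sharing fills $\T$, matching Theorem \ref{thm:outer}. If
$a_{12}>N_1/N_2$, reveal $(W_1,S_1,S_2)$ to receiver 2. Fano's inequality gives
$nR_2\le h(X_2+Z_2)-h(Z_2)+o(n)$. Thus $R_2\le\frac12\log(1+P_2/N_2)<C_1$ for
all $Q_1,Q_2$, and the capacity region stays away from the point $(0,C_1)$ of
$\T$.
\end{IEEEproof}

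\emph{Remark on the hypotheses.} Condition (I1) forces $P_1>a_{12}P_2$, and
(I2) forces $P_2>a_{21}P_1$. Together they give $a_{12}a_{21}<1$, while strong
interference gives $a_{12}a_{21}\ge1$. So no channel meets all the hypotheses
of (b). Nor can strong interference be dropped from (b). For $P_1=P_2=8$,
$a_{12}=a_{21}=1/4$, $N_1=1$ and $N_2=2$, both imbalance conditions hold, and
(a) achieves the sum rate $C_1=\frac12\log3>\frac12=C_2$. The hypotheses of (c)
and (d) can be met. For example, if $a_{12}=a_{21}=N_1=N_2=P_2=1$ and $P_1\ge4$,
the capacity region tends to $R_1+R_2\le1/2$.

\subsubsection{Nearly Balanced ASD-GIC}

Regard $F_i$ in \eqref{eq:corners} as a function of $(P_1,P_2)$, and let
$\bar F_i$ be its upper convex envelope in the sense of \cite{GB,PZEK}. That
is, $\bar F_i$ is the supremum of $\sum_j\lambda_jF_i(P_1^{(j)},P_2^{(j)})$
over all ways of writing $(P_1,P_2)$ as a finite convex combination
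$\sum_j\lambda_j(P_1^{(j)},P_2^{(j)})$ of nonnegative pairs. The next result is
\cite[Theorem 4]{GB}, without its restrictions on the noise variances and
powers.\footnote{Some statements in \cite{GB} print $\sqrt{a_{12}}P_2$ and
$\sqrt{a_{21}}P_1$ where the proofs there have $\sqrt{a_{12}P_2}$ and
$\sqrt{a_{21}P_1}$. We follow the proofs.}

\begin{thm}\label{thm:balanced}
For arbitrary states, $(\bar F_1,0)$ and $(0,\bar F_2)$ are achievable, and so
is the region $R_1+R_2\le\min(\bar F_1,\bar F_2)$.
\end{thm}

\begin{IEEEproof}
Apply \eqref{eq:corners} with powers $(P_1^{(j)},P_2^{(j)})$ on a fraction
$\lambda_j$ of the block, always serving the same user. Taking the supremum
gives the two points, and time sharing between them gives the region.
\end{IEEEproof}

\subsubsection{Calculating the Gap}

Let $P_i=P$, $N_i=N$, $a_{12}=a_{21}=a\ge1$ and $x=P/N$. As in \cite{GB},
assume the nearly balanced condition $N\ge(\sqrt a-1)P$, that is,
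$\sqrt a\le1+1/x$. The gap $\xi=C_1-\bar F_1$ between the limiting outer bound
and the sum rate of Theorem \ref{thm:balanced} satisfies
\[
2^{2\xi}\le\frac{1+ax}{1+ax+x}\,\Big(2+x(\sqrt a-1)^2\Big).
\]
Both factors increase with $a\ge1$. Substituting $\sqrt a=1+1/x$ gives
\[
\xi\le\frac12\log\Big(1+\frac1x+\frac1{x+1}\Big).
\]
This is at most $\frac12\log\frac52<0.661$ bit for $x\ge1$, and it tends to
zero as $x\to\infty$.

The two remaining regions, \cite[Corollaries 5 and 6]{GB}, combine points that
we have already obtained.

\begin{cor}
For arbitrary states, the region $R_1+R_2\le\min(C_1,\bar F_2)$ is achievable
under (I1), and the region $R_1+R_2\le\min(\bar F_1,C_2)$ is achievable under
(I2).
\end{cor}

\begin{IEEEproof}
Time-share between a point of Theorem \ref{thm:main}(a) and the point of
Theorem \ref{thm:balanced} on the other axis.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

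One code, whose only structure is a linear form modulo a prime, gives all four
achievable regions of \cite{GB}. Under strong interference, with independent
Gaussian states whose variances tend to infinity, it attains the sum capacity
when either imbalance condition holds. In the same setting, it is within 0.661
bit of the sum capacity of the symmetric, nearly balanced channel with SNR at
least one.

\end{document}
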